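# Exact Recovery in Greedy Multiple Kernel Learning: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main result of Sindhwani and Lozano (NIPS 2011), which asserts that their greedy algorithm MKL-GOMP recovers the correct kernels whenever a coherence matrix has norm below one. That statement is false as printed, so it has no proof at full strength. We give a short, self-contained proof of a corrected version. Once the factors in the coherence matrix are reordered, the key inequality follows from one identity and Cauchy–Schwarz. A counting argument then gives exact recovery for every regularization parameter if kernels may be reselected, and for the original algorithm under an explicit signal condition. Small examples show that the corrections are needed.

## 1 Introduction

Sparse multiple kernel learning (MKL) seeks a few kernels in a large dictionary that suffice to represent a target function. Sindhwani and Lozano [1] proposed MKL-GOMP, which selects kernels greedily and refits by regularized least squares. Their main result [1, Theorem 2] is an exact recovery condition for this algorithm.

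The model for such results is Tropp's analysis of Orthogonal Matching Pursuit (OMP) [2], extended to groups in [3, 4]. It has two parts. First, a coherence bound shows that the best atom is a good one. Second, orthogonality of the residual shows that this atom is new. Gribonval and Vandergheynst [5] observed that the first part also applies to pursuits that revisit atoms. Jin, Yang and Mahdavi [6] study convergence rates for greedy MKL and mention the recovery analysis of [1]. We know of no earlier correction or simplification of that analysis.

Neither part carries over to [1] as printed. The coherence matrix has its factors in the wrong order. Moreover, a regularized residual is not orthogonal to the selected kernels. The best kernel may therefore be one already selected, and the algorithm, which must choose a new one, may then choose a bad one.

Our contribution is a corrected theorem whose entire proof is the three steps in Section 4.2. The first step is Tropp's idea in a shorter form: it needs no dual norms and no lemma on mixed matrix norms. The other two replace orthogonality by a bound on how often a kernel can be selected. We have not seen the supplement to [1], so our point of comparison is the published argument of [2, 4]. For completeness we also repair the Rademacher bound of [1], and Section 5 gives counterexamples to both printed theorems.

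## 2 Kernel Dictionaries

Let $k_1,\dots,k_N$ be kernels with RKHSs $\mathcal H_1,\dots,\mathcal H_N$. Let $K_1,\dots,K_N$ be their Gram matrices on $l$ examples with label vector $y$. Put $K_S=\sum_{j\in S}K_j$, with $K_\emptyset=0$. The value vectors of the functions in $\sum_{j\in S}\mathcal H_j$ form the range of $K_S$. Unmarked norms are Euclidean or spectral, and $M^+$ is the pseudo-inverse of $M$.

Fix $\lambda>0$ and write $t=\lambda l$. As in [1], the *improvement* of kernel $j$ on a residual $r$ is
$$
I_j(r)=\|Q_jr\|^2,\qquad Q_j=\big(\mathbf I-\lambda(K_j+t\mathbf I)^{-1}\big)^{1/2}.
$$
With $J_j(r)=r^TK_j(K_j+t\mathbf I)^{-1}r\in[0,\|r\|^2]$, we have
$$
I_j(r)=\Big(1-\frac1l\Big)\|r\|^2+\frac1l J_j(r)\ \ge\ J_j(r). \tag{1}
$$
In particular, $I_j$ and $J_j$ rank the kernels in the same order.

## 3 Greedy Kernel Selection

Given a precision $\epsilon>0$, MKL-GOMP starts from $A=0$ and $r=y$, and repeats the following steps. Ties are broken arbitrarily.

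> 1. *Select* an index $j$ maximizing $I_j(r)$ among those not yet selected.
> 2. *Stop* if $I_j(r)\le\epsilon$.
> 3. *Refit*: replace $A$ by $A+K_j$, and set $r=y-A(A+t\mathbf I)^{-1}y=t(A+t\mathbf I)^{-1}y$.

We write $\mathcal G^{(m)}$ for the set of indices selected after $m$ rounds.

**Remark.** The *unrestricted* algorithm is obtained by deleting the words "among those not yet selected". Selecting a kernel again just raises its weight in $A$. The induction outlined in [1, §4.2] compares the best good kernel with the best bad kernel, whether or not the former has been selected, so it applies naturally to this version.

## 4 Theoretical Analysis

We treat generalization first and recovery second. The two parts are independent.

### 4.1 Rademacher Bounds

Let $\mathcal F$ consist of the sums $\sum_{j\in S}f_j$ with $|S|\le s$, $f_j\in\mathcal H_j$ and $\sum_j\|f_j\|_{\mathcal H_j}^2\le\tau$. Suppose that $k_j(x,x)\le\kappa$ and that labels are bounded by $y_{\max}$ in absolute value. Put $L=y_{\max}+\sqrt{s\kappa\tau}$. Let $\hat f$ and $f^\star$ minimize over $\mathcal F$ the empirical squared risk $\hat R$ of an i.i.d. sample and the true risk $R$, respectively.

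Theorem 1 of [1] claims a bound on $R(\hat f)-R(f^\star)$ of order $l^{-1/2}$ with no dependence on $N$. Example 4 refutes this. The correct logarithmic dependence is known [7, 8], and we claim no novelty for the following form of it.

**Theorem 1.** *With probability at least $1-\delta$,*
$$
R(\hat f)\le R(f^\star)+8L\sqrt{\frac{s\kappa\tau\log(\sqrt2N)}{l}}+2L^2\sqrt{\frac{\log(1/\delta)}{2l}} .
$$

*Proof.* Let $\sigma$ be a vector of independent uniform signs. For $f\in\mathcal F$, Cauchy–Schwarz gives $\|f\|_\infty\le\sqrt{s\kappa\tau}$ and $\sum_m\sigma_mf(x_m)\le\sqrt{s\tau}\max_j(\sigma^TK_j\sigma)^{1/2}$. The matrix $P=K_j/(2l\kappa)$ has trace at most $1/2$. Introducing a standard Gaussian vector $g$, as in [9], and using $\cosh x\le e^{x^2/2}$,
$$
\mathbb E e^{\sigma^TP\sigma/2}=\mathbb E e^{g^TP^{1/2}\sigma}\le\mathbb E e^{g^TPg/2}=\det(\mathbf I-P)^{-1/2}\le(1-\operatorname{tr}P)^{-1/2}\le\sqrt2 .
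$$
By Jensen's inequality, $\mathbb E\max_j\sigma^TK_j\sigma\le4l\kappa\log(\sqrt2N)$. Hence
$$
\mathfrak R:=\mathbb E\sup_{f\in\mathcal F}\frac1l\sum_m\sigma_mf(x_m)\le2\sqrt{s\kappa\tau\log(\sqrt2N)/l}.
$$

We now use two standard facts [10]. For a $\Lambda$-Lipschitz loss, symmetrization and contraction give $\mathbb E\sup_{\mathcal F}(R-\hat R)\le2\Lambda\mathfrak R$. By McDiarmid's inequality, a function of the sample that changes by at most $c$ when one example changes is at most its mean plus $c\sqrt{l\log(1/\delta)/2}$, with probability at least $1-\delta$. Apply these with $\Lambda=2L$ and $c=2L^2/l$ to
$$
\sup_{\mathcal F}(R-\hat R)+\hat R(f^\star)-R(f^\star)\ \ge\ R(\hat f)-R(f^\star).\qquad\square
$$

### 4.2 Exact Recovery without Noise

Let $G$ be the set of good kernels, with $1\le s=|G|<N$. Write $K=K_G$ and $V=\operatorname{range}K$. As in [1], the labels are noiseless values of a function in $\sum_{i\in G}\mathcal H_i$, so $y\in V$.

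For a matrix with $l\times l$ blocks $C_{ij}$, indexed by $i\in G$ and $j\notin G$, the induced norm used in [1] equals
$$
\|C\|_{(2,1)}=\max_{j\notin G}\ \max_{\|v\|=1}\ \sum_{i\in G}\|C_{ij}v\| .
$$
Theorem 2 of [1] asserts that $\mathcal G^{(s)}=G$ whenever $\|\widetilde C\|_{(2,1)}<1$, where
$$
\widetilde C_{ij}=KQ_i\Big(\sum_{k\in G}Q_kK^2Q_k\Big)^{-1}Q_jK. \tag{2}
$$
We exchange $K$ and $Q$ in each adjacent pair, and allow $K$ to be singular:
$$
C_{ij}=Q_iK\,M^+KQ_j,\qquad M=\sum_{k\in G}KQ_k^2K,\qquad \mu=\|C\|_{(2,1)}. \tag{3}
$$
If $K$ is invertible and commutes with the $Q_j$, then (2) and (3) agree.

Let $\gamma$ be the least positive eigenvalue of any $K_S$ with $S\subseteq G$, and let $\Gamma=\max_{i\in G}\|K_i\|$. Define
$$
\Delta=\min_{S\subsetneq G}\operatorname{dist}(y,\operatorname{range}K_S),\qquad
\theta=\frac{\gamma\Delta^2}{s(\Gamma+t)},\qquad
B=\frac1\theta\Big(\frac{t\|y\|}{\gamma+t}\Big)^2 .
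$$
The quantity $\Delta$ plays the role of the smallest nonzero coefficient in OMP. It is positive exactly when every good kernel is needed to represent $y$. We use $B$ only in that case, and then $B=O(\lambda^2)$ as $\lambda\to0$.

**Theorem 2.** *For every $\lambda>0$ and every $r\in V$,*
$$
\max_{j\notin G}I_j(r)\le\mu^2\max_{i\in G}I_i(r). \tag{4}
$$
*If $\mu<1$, $y\in V$ and $0<\epsilon<\theta$, then the following hold.*

*(a) The unrestricted algorithm never selects a bad kernel, and reaches $\mathcal G^{(m)}=G$ for some $m\le s(1+\lfloor B\rfloor)$.*

*(b) If $B<1$, the original MKL-GOMP satisfies $\mathcal G^{(s)}=G$.*

Inequality (4) is the bound (7) announced in [1], for the corrected matrix.

*Proof.* For $r\in V$, averaging over $G$ gives
$$
\max_{i\in G}J_i(r)\ \ge\ \frac{r^TKr}{s(\Gamma+t)}\ \ge\ \frac{\gamma\|r\|^2}{s(\Gamma+t)}. \tag{5}
$$

*Step 1: the coherence bound.* By (1) and (5), the form $w^TMw=\sum_{k\in G}I_k(Kw)$ vanishes only if $Kw=0$. So $M$ has range $V$, and
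$$
\sum_{i\in G}KQ_iC_{ij}=MM^+KQ_j=KQ_j .
$$
Write $r=K\beta$, fix $j\notin G$, and put $v=Q_jr$. Then
$$
\|v\|^2=\beta^TKQ_jv=\sum_{i\in G}\langle Q_ir,\,C_{ij}v\rangle\le\mu\,\|v\|\max_{i\in G}\|Q_ir\| ,
$$
which proves (4).

*Step 2: every winner is good.* Suppose that the unrestricted algorithm has so far selected only good kernels, kernel $i$ exactly $n_i$ times. Let $S=\{i:n_i>0\}$. Then $A=\sum_i n_iK_i$ has the same range as $K_S$, and $y-r$ lies in that range. Hence $r\in V$. Also $r=t(A+t\mathbf I)^{-1}y\neq0$, since $\Delta>0$ forces $y\ne0$. By (1), (4) and (5), every index $i$ maximizing $I_i(r)$ over the whole dictionary is good.

If $S\ne G$, then $\|r\|\ge\Delta$. Thus $I_i(r)\ge J_i(r)\ge\theta>\epsilon$, and the algorithm does not stop.

*Step 3: no kernel wins too often.* Continue to assume $S\neq G$. The positive eigenvalues of $K_i$ are at least $\gamma$. So are those of $A$, since $A\succeq K_S$ and their ranges agree. Therefore
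$$
n_i\theta\le n_iJ_i(r)\le\frac{r^TAr}{\gamma+t}=\frac{t^2\,y^TA(A+t\mathbf I)^{-2}y}{\gamma+t}\le\Big(\frac{t\|y\|}{\gamma+t}\Big)^2 ,
$$
that is, $n_i\le B$. Until $S=G$, each good kernel is thus selected at most $1+\lfloor B\rfloor$ times. This proves (a).

If $B<1$, every maximizer has $n_i=0$ as long as $S\neq G$. The two algorithms then have the same choices in each of the first $s$ rounds, which proves (b). $\square$

## 5 Examples and Limits of the Recovery Condition

Any positive semidefinite matrices are Gram matrices of kernels on an $l$-point set, so it suffices to specify matrices. In Examples 1–3, $N=3$ and $G=\{1,2\}$. We describe the selections made if the algorithm does not stop early, since stopping early also prevents recovery.

### 5.1 Counterexamples

**Example 1 (the printed theorem can fail for every $l$ and $\lambda$).** Let $K_j=c_j\mathbf I$ with $c_1>c_3>c_2>0$. Then $Q_j=q_j\mathbf I$ with $q_1>q_3>q_2$, and both (2) and (3) have norm
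$$
\frac{q_3(q_1+q_2)}{q_1^2+q_2^2}.
$$
This is below one when $c_3$ is close enough to $c_2$. Yet for every $y\ne0$, MKL-GOMP selects kernel 1 and then kernel 3.

The next two examples use $K_j=u_ju_j^T$ with unit vectors $u_j$, so they obey the unit-trace normalization of [1]. Here
$$
Q_j=b\mathbf I+(a-b)u_ju_j^T,\qquad a^2=1-\frac{\lambda}{1+t},\qquad b^2=1-\frac1l,
$$
and $a>b$. Kernels are ranked by $|u_j^Tr|$. For either coherence matrix we use the Cauchy–Schwarz bound
$$
\|C\|_{(2,1)}^2\le2\,\|C_{13}^TC_{13}+C_{23}^TC_{23}\|. \tag{6}
$$

**Example 2 (the order of the factors matters).** Take $l=2$, $0<\lambda\le1$, $h=1/10$ and $c=\sqrt{1-h^2}$. Let $u_1=(c,h)$, $u_2=(c,-h)$ and $u_3=(0,1)$. Then $K$ is a multiple of $D=\operatorname{diag}(1,h^2/c^2)$, and this multiple cancels in (2).

Put $p=b+(a-b)c^2$ and $w=(a-b)ch$. The matrices $Q_1$ and $Q_2$ have upper left entry $p$ and off-diagonal entries $w$ and $-w$, respectively. Hence $\widetilde M=Q_1D^2Q_1+Q_2D^2Q_2$ is diagonal, and $\widetilde M\succeq2\operatorname{diag}(p^2,w^2)$. We have $\sum_i\widetilde C_{i3}^T\widetilde C_{i3}=DQ_3\widetilde M^{-1}Q_3D$ and $Q_3=\operatorname{diag}(b,a)$. So (6) gives
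$$
\|\widetilde C\|_{(2,1)}\le\max\Big\{\frac bp,\ \frac h{c^3}\cdot\frac a{a-b}\Big\}<1,
$$
because $p>b$, $h/c^3<1/9$ and $b/a\le\sqrt3/2<7/8$.

For $y=(1,2)$, however, the very first selection is kernel 3. Here $\Delta>0$, and $B<1$ for small $\lambda$. Thus Theorem 2 would be false with (2) in place of (3).

**Example 3 (reordering is not enough).** Take $l=3$, $u_1=e_1$, $u_2=e_2$ and $u_3=(1/2,0,\sqrt3/2)$. Then $K=\operatorname{diag}(1,1,0)$, $M=(a^2+b^2)K$ and $\sum_iC_{i3}^TC_{i3}=Q_3KQ_3/(a^2+b^2)$. Since $\|Q_3KQ_3\|=\|KQ_3^2K\|=(a^2+3b^2)/4$, the bound (6) gives
$$
\mu^2\le\frac{a^2+3b^2}{2a^2+2b^2}<1\qquad\text{for every }\lambda>0 .
$$

Let $y=(1,\xi,0)$ with $0<\xi<1$. Kernel 1 is selected first, leaving $r=(t/(1+t),\xi,0)$. If $\xi<t/(2+2t)$, the original algorithm selects kernel 3 next.

On the other hand, $\gamma=\Gamma=1$ and $\Delta=\xi$, so $B<4t^2/\xi^2$. For $\epsilon<\theta$, Theorem 2(b) guarantees recovery when $\xi\ge2t$, and Theorem 2(a) applies for every $\xi$. The condition $B<1$ therefore cannot be dropped from (b). In this family it locates the threshold on $\xi$ within a factor $4(1+t)$.

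**Example 4 (the risk bound must depend on $N$).** Let $x$ be uniform on $2l$ points, with label always $1$. Use the kernels $\phi(x)\phi(z)$, where $\phi$ is either the constant $1/2$ or the indicator of an $l$-point subset. Give each $\phi$ one extra point of probability zero, at which it equals 1 and all the others vanish. Decompositions are then unique, so $\mathcal F$ is exactly the class defined in [1].

Take $s=\tau=\kappa=1$. Every empirical minimizer is an indicator covering the sample, so $R(\hat f)=1/2$, whereas $R(f^\star)\le1/4$. The bound on the difference claimed in [1, Theorem 1] tends to zero as $l\to\infty$.

### 5.2 Nonsingular Gram Matrices

When $s\ge2$, the requirement $\Delta>0$ excludes good kernels with nonsingular Gram matrices. The next result shows that this loses nothing for normalized dictionaries, and that the pseudo-inverse in (3) is essential. It is not used in the proof of Theorem 2.

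**Proposition 3.** *Let $l\ge2$. If $K$ is invertible and $\mu<1$, then $K_j\prec K/s$ for every $j\notin G$.*

The conclusion is impossible if all Gram matrices have the same trace, or the same trace after centering. These are the two normalizations used in [1].

*Proof.* Let $\mathbb E$ denote the average over $i\in G$. Put $W=\mathbb EQ_i^2$, $D_i=Q_i^2-W$ and $Z=\mathbb ED_i^2$. Since $\mathbf I/2\preceq Q_i^2\prec\mathbf I$, we have $Z\preceq\mathbf I/4\preceq W/2$. For a unit vector $u$,
$$
u^TWu-(\mathbb E\|Q_iu\|)^2\le\mathbb E\big(\|Q_iu\|-\sqrt{u^TWu}\big)^2\le\tfrac12\mathbb E(u^TD_iu)^2\le\tfrac12u^TZu .
$$
Now $C_{ij}=Q_i(sW)^{-1}Q_j$. Testing $\mu<1$ on $v=Q_j^{-1}Wu$ gives $\mathbb E\|Q_iu\|<\|Q_j^{-1}Wu\|$. Hence $W-Z/2\prec WQ_j^{-2}W$. Applying the inequality $1-x/2\ge(1+2x)^{-1}$, valid on $[0,1/2]$, to $W^{-1/2}ZW^{-1/2}$ yields $Q_j^2\prec W+2Z$.

For every index $k$, let $T_k=\mathbf I-Q_k^2=\lambda(K_k+t\mathbf I)^{-1}\preceq\mathbf I/2$. Put $H=(\mathbb ET_i^{-1})^{-1}$ and $Y_i=\mathbf I+2D_i$, so that $\mathbb EY_i=\mathbf I$. Expanding $\mathbb E(Y_i-T_i^{-1}H)^TT_i(Y_i-T_i^{-1}H)\succeq0$ gives the first inequality in
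$$
H\preceq\mathbb EY_iT_iY_i=\mathbf I-W-4Z+4\,\mathbb ED_iT_iD_i\preceq\mathbf I-W-2Z\prec T_j .
$$
Inverting, $K_j+t\mathbf I\prec K/s+t\mathbf I$. $\square$

## 6 Conclusion

The recovery theorem of [1] is false as printed. With the coherence matrix corrected, its key inequality holds in full generality and has a two-line proof. When all good kernels are needed and the precision is small enough, exact recovery follows by counting. This holds for every $\lambda$ if reselection is allowed, and in exactly $s$ rounds for the original algorithm if $B<1$. We have not treated noisy labels. Proposition 3 shows that normalized dictionaries of strictly positive definite kernels require a different recovery condition.

## References

[1] V. Sindhwani and A. C. Lozano. Non-parametric group orthogonal matching pursuit for sparse learning with multiple kernels. In *NIPS*, 2011.

[2] J. A. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, 50(10):2231–2242, 2004.

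[3] A. C. Lozano, G. Świrszcz, and N. Abe. Group orthogonal matching pursuit for variable selection and prediction. In *NIPS*, 2009.

[4] Y. C. Eldar, P. Kuppinger, and H. Bölcskei. Compressed sensing of block-sparse signals: Uncertainty relations and efficient recovery. arXiv:0906.3173, 2009.

[5] R. Gribonval and P. Vandergheynst. On the exponential convergence of matching pursuits in quasi-incoherent dictionaries. *IEEE Trans. Inform. Theory*, 52(1):255–261, 2006.

[6] R. Jin, T. Yang, and M. Mahdavi. Sparse multiple kernel learning with geometric convergence rate. arXiv:1302.0315, 2013.

[7] C. Cortes, M. Mohri, and A. Rostamizadeh. Generalization bounds for learning kernels. In *ICML*, 2010.

[8] A. Maurer and M. Pontil. Structured sparsity and generalization. arXiv:1108.3476, 2011.

[9] D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012.

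[10] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
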